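\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,array,parskip}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\srel}{S_{\rm rel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{The Late Time Law of Local Elasticity for\\ Weight Homogeneous Predictors with Arbitrary Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

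\begin{abstract}
Local elasticity, $\srel$, measures how much a gradient step taken at one data point moves the prediction at another. Dan, Mukherjee, Das and Gampa studied it along the gradient flow of degree-$d$ weight homogeneous, feature linear predictors. They computed it for $d=2$ and uncorrelated features, and proved a late time lower bound for two such features under symmetry assumptions. They asked for a necessary and sufficient condition for its late time non-decreasing behaviour.

We treat the whole class: every degree $d\ge2$, any number of correlated or linearly dependent features, arbitrary labels and arbitrary initial weights. We show that $\srel$ converges for every pair of points, and we characterize the pairs for which the lower bound holds. Unless all weights tend to zero, we also find the leading term of its time derivative. This gives a necessary and sufficient condition for eventual increase at all pairs off a hypersurface. Increase at all pairs at once is a rigid property, which we characterize for every smooth model. In contrast, in $k$-sparse regression on $m$ Gaussian features, $\srel$ eventually increases for all but an $O(\sqrt{k/m})$ fraction of pairs.
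\end{abstract}

\section{Introduction}

A training step computed from one example changes the predictions of a model at other examples too. He and Su \cite{HS20} observed that neural networks confine this change mostly to related examples, and called the effect local elasticity. It is measured by the following ratio.

\begin{definition}[{\bf $\srel$}, \cite{HS20,DMDG21}]\label{def:srel}
Let $f(\x,\w)$ be a real valued predictor with loss $\ell$, and let $\w_t$ be a training trajectory. For a labelled point $(\x,y)$ and a step length $\eta$, put $\w_t^+=\w_t-\eta\nabla_\w\ell(\w_t,(\x,y))$ and
\[
\srel(t,\x',\x)=\frac{|f(\x',\w_t^+)-f(\x',\w_t)|}{|f(\x,\w_t^+)-f(\x,\w_t)|}.
\]
We write $S(t)$, or $S(t,\x',\x)$, for its limit as $\eta\to0$.
\end{definition}

Dan, Mukherjee, Das and Gampa \cite{DMDG21} studied how this ratio evolves. Their regression experiments led them to a two-phase hypothesis: $\srel$ is larger at late times than during some early interval, and at late times it has a positive non-decreasing lower bound \cite[Hypothesis 1.2]{DMDG21}.

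Their main theoretical support comes from predictors that are linear in fixed features and homogeneous of degree $d$ in the weights. For $d=2$ and uncorrelated features, the gradient flow splits into logistic equations, which gives $S(t)$ in closed form \cite[Theorem 5.2]{DMDG21}. From that formula they derive the lower bound for two features whose moments and initial weights obey two symmetry relations \cite[Theorem 5.3]{DMDG21}. They leave open a necessary and sufficient condition for the late time non-decreasing behaviour.

With correlated features the equations no longer split. When some weights tend to zero, linearizing at the limit need not help either, since the Hessian of the risk can be singular there. We show that the late time behaviour of $S$ can nevertheless be determined, largely from the position of the label relative to the convex cone generated by the features.

\subsection{An Overview}

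\begin{itemize}
\item In Section \ref{sec:limit} we find the limit of $S(t)$ for every pair of points. This replaces the sufficient condition of \cite[Theorem 5.3]{DMDG21} by a necessary and sufficient one, valid for the entire class.
\item In Section \ref{sec:dir} we state our main result, which gives the leading term of $\dot S(t)$. Its sign decides whether $S$ itself eventually increases. We apply it to an example from \cite{DMDG21} and to sparse regression.
\item In Section \ref{sec:all} we characterize, for arbitrary smooth predictors, the trajectories along which $S$ is non-decreasing for all pairs simultaneously.
\item Appendices \ref{app:limit} and \ref{app:dir} contain the longer proofs.
\end{itemize}

\subsection{A Summary of the Theoretical Results}

The following table compares the late time results.

\begin{center}
\begin{tabular}{|p{0.2\linewidth}|p{0.31\linewidth}|p{0.38\linewidth}|}
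\hline
 & {\bf \cite[Theorem 5.3]{DMDG21}} & {\bf This paper}\\ \hline\hline
Degree & $d=2$ & every $d\ge2$\\ \hline
Features & two, uncorrelated & any number, any Gram matrix\\ \hline
Labels and initial weights & positivity and two symmetry relations & square integrable labels, any initial weights\\ \hline
Lower bound & sufficient condition & necessary and sufficient condition at every pair (Theorem \ref{thm:limit})\\ \hline
Monotonicity of $S$ & left open & criterion off a hypersurface (Theorem \ref{thm:dir}), and for all pairs at once (Theorem \ref{thm:all})\\ \hline
\end{tabular}
\end{center}

Our formulas are asymptotic. We do not give a closed form at finite times for correlated features. Most constants below solve finite dimensional convex problems, and we point out those that depend on the whole trajectory.

\subsection{A Review of Earlier Work}

The relation between local elasticity and the tangent kernel appears in \cite{HS20} and is developed in \cite{CHS20}. The stochastic model of \cite{ZWS21} takes elasticity as an assumption, and \cite{ENR26} computes a feature level variant after one gradient step. We know of no extension of the late time theorem of \cite{DMDG21}.

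The flow that we study is that of a diagonal linear network, and the mirror flow variables that we use are standard \cite{ABB04,WGL20}. Chou, Maly and Verdun \cite{CMV22} proved that it converges to a non-negative least squares solution, with an $O(1/t)$ bound on the squared distance of the predictions from their limit. Rates for Bregman methods at boundary solutions are studied in \cite{AIMM22}. Such upper bounds do not determine $S$, which depends on ratios of vanishing weights, nor the sign of $\dot S$. The works \cite{PF23,BP26} describe a different limit, in which the initialization tends to the boundary.

For $d=2$ iterated logarithms occur. The recursion of maximum margin problems that produces them is due to Soudry et al.\ \cite{SHNGS18}, in separable classification. They bound the remainder of the expansion, and prove its convergence in a non-degenerate case. Haiden, Katzarkov, Kontsevich and Pandit \cite{HKKP17} found such expansions for flows on quiver representations; see also \cite{Lam26}. From them we borrow the idea of comparing the flow with a curve that solves it up to an integrable error. We claim no novelty for this hierarchy, and we prove the version that we need as a tool. Our contributions are the results on $S$, together with the expansions for $d\ge3$ and the derivative asymptotics behind them.

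\section{Analytic Tracking of the Limit of $\srel$ for Arbitrary Features}\label{sec:limit}

After listing the entries of the weight matrix in one vector, the predictors of \cite[Section 5]{DMDG21} and their training flow are
\begin{equation}\label{eq:model}
f(\x,\w)=\alpha(\x)+\sum_{i}\beta_i(\x)w_i^d,\qquad
\dot\w=-\theta\,\nabla_\w\,\E\Big[\tfrac12\big(y-f(\x,\w)\big)^2\Big].
\end{equation}
We assume only that the $\beta_i(\x)$ and $y-\alpha(\x)$ are square integrable. Empirical distributions with fewer samples than weights are allowed. For $d=1$ the function $S$ is constant, so let $d\ge2$ be an integer. We rescale time so that $\theta=1/d^2$.

The flow exists for all $t\ge0$, because the risk is non-negative and hence $\int\norm{\dot\w}^2dt$ is bounded. A weight that starts at zero stays there and does not affect $\srel$. We discard those weights and index the others by $[m]=\{1,\dots,m\}$. They never change sign. Put
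\[
\phi_i=\sgn(w_i(0))^d\beta_i,\qquad u_i=|w_i|^d,\qquad p=2-\tfrac2d\in[1,2),\qquad \kappa_i=u_i^p .
\]
Let $\cH$ be the span of the $\phi_i$ in $L^2$ of the data distribution, and let $b$ be the orthogonal projection of $y-\alpha(\x)$ on $\cH$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:flow}
\dot u_i=u_i^p\ip{\phi_i}{q},\qquad q=b-\sum_ju_j\phi_j .
\end{equation}

Fix a pair $(\x,\x')$. We always require that some $\phi_i(\x)\ne0$, since otherwise $\srel$ is undefined. For $v\in\R^m$ let
\[
P(v)=\sum_iv_i\,\phi_i(\x)\phi_i(\x'),\qquad Q(v)=\sum_iv_i\,\phi_i(\x)^2 .
\]
Expanding Definition \ref{def:srel} to first order in $\eta$ gives, as in \cite{DMDG21},
\begin{equation}\label{eq:S}
S(t)=\frac{|P(\kappa(t))|}{Q(\kappa(t))}.
\end{equation}
We use \eqref{eq:S} also at times when the label of $\x$ is fitted exactly.

\subsection{The Convex Geometry Behind the Flow}

\begin{definition}[{\bf Three types of features}]\label{def:types}
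Let $\hat b$ be the point nearest to $b$ in the cone of non-negative combinations of the $\phi_i$. Put $r=b-\hat b$ and $g_i=-\ip{\phi_i}{r}$. Let $A$ be the set of indices that have a positive coefficient in some non-negative representation of $\hat b$, and let
\[
N=\{i:g_i>0\},\qquad Z=[m]\setminus(A\cup N).
\]
Let $\Pi_0$ be the orthogonal projection on $V_0=\spn\{\phi_i:i\in A\}$, and put $\psi_i=\phi_i-\Pi_0\phi_i$.
\end{definition}

Optimality of $\hat b$ gives $g_i\ge0$ and $\ip{\hat b}{r}=0$. Hence $g_i=0$ on $A\cup Z$. We will see that the weights in $A$ survive, those in $N$ are pushed to zero by the residual $r$, and those in $Z$ fade more slowly. The set $Z$ arises naturally: if $r=0$, it contains every feature that is not used.

Let $U_i$ be the maximal solution of $U_i'=U_i^p$ with $U_i(0)=u_i(0)$. For $d=2$ it is $U_i(s)=u_i(0)e^s$. For $d\ge3$ it is
\begin{equation}\label{eq:U}
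U_i(s)=\Big(\frac{\ell_i-s}{\tau}\Big)^{-\tau}\quad(s<\ell_i),\qquad \tau=\frac1{p-1}>1,\quad \ell_i=\tau\,u_i(0)^{1-p}.
\end{equation}

\begin{lemma}[{\bf The constants of the problem}]\label{lem:const}
\leavevmode
\begin{enumerate}[(a)]
\item There is exactly one $z_0\in V_0$ for which the numbers $u_i^\infty=U_i(\ip{\phi_i}{z_0})$, $i\in A$, are defined and satisfy $\sum_{i\in A}u_i^\infty\phi_i=\hat b$.
\item If $d\ge3$, there is exactly one $c\in(0,\infty)^Z$ with
\begin{equation}\label{eq:c}
\sum_{j\in Z}\ip{\psi_i}{\psi_j}c_j=\tfrac1p\,c_i^{1-p}\qquad(i\in Z).
\end{equation}
\item If $d=2$, put $Z_0=Z$ and do the following for $k=1,2,\dots$ as long as $Z_{k-1}\neq\emptyset$.
\begin{itemize}
\item Let $\psi_i^k$ be the component of $\phi_i$ orthogonal to $V_0+\dots+V_{k-1}$.
\item Let $\xi_k$ be the shortest vector with $\ip{\psi_i^k}{\xi_k}\ge1$ for all $i\in Z_{k-1}$. Let $E_k\subseteq Z_{k-1}$ be the set where equality holds.
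\item Let $A_k$ be the set of indices with a positive coefficient in some representation of $\xi_k$ as a non-negative combination of the $\psi_i^k$, $i\in E_k$.
\item Put $V_k=\spn\{\psi_i^k:i\in A_k\}$ and $Z_k=E_k\setminus A_k$.
\end{itemize}
This recursion is well defined and stops after $K\le|Z|$ steps. There are unique $z_k\in V_k$ such that the numbers $C_i=u_i(0)\exp\ip{\phi_i}{z_0+\dots+z_k}$, $i\in A_k$, satisfy $\sum_{i\in A_k}C_i\psi_i^k=\xi_k$ for $1\le k\le K$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:const}. We put $u_i^\infty=0$ for $i\notin A$, and $\kappa_i^\infty=(u_i^\infty)^p$ for all $i$. We also put $L_0(t)=t$ and $L_k=\log L_{k-1}$.

\subsection{An Exact Condition for the Late Time Lower Bound}

\begin{theorem}[{\bf The limit of $\srel$ at every pair}]\label{thm:limit}
For each $i$ there is $C_i>0$ such that $\kappa_i(t)\sim C_i\Theta_i(t)$ as $t\to\infty$, where
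\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Index & $\Theta_i(t)$ & $C_i$\\ \hline
$i\in A$ & $1$ & $\kappa_i^\infty$\\
$i\in Z$, $d\ge3$ & $t^{-1}$ & $c_i^p$\\
$i\in N$, $d\ge3$ & $t^{-\tau-1}$ & $(\tau/g_i)^{\tau+1}$\\
$i\notin A$, $d=2$ & $e^{-g_it}\prod_{k=1}^KL_{k-1}(t)^{-\ip{\phi_i}{\xi_k}}$ & as in Lemma \ref{lem:const}(c) if $i\in\bigcup_kA_k$\\ \hline
\end{tabular}
\end{center}
Any two of the $\Theta_i$ are equal, or their ratio tends to $0$ or $\infty$. Among the indices with $\phi_i(\x)\ne0$, let $D(\x)$ consist of those with asymptotically largest $\Theta_i$. Then
\begin{equation}\label{eq:limit}
S(\infty):=\lim_{t\to\infty}S(t)=\frac{\big|\sum_{i\in D(\x)}C_i\,\phi_i(\x)\phi_i(\x')\big|}{\sum_{i\in D(\x)}C_i\,\phi_i(\x)^2}.
\end{equation}
In particular, $S$ has a positive non-decreasing lower bound on some interval $[t_*,\infty)$ if and only if the numerator in \eqref{eq:limit} is not zero. The bound can then be chosen strictly increasing.
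\end{theorem}

The proof is in Appendix \ref{app:thmlimit}. For $d=2$ and $i\notin A\cup\bigcup_kA_k$, the constant $C_i$ may depend on the whole trajectory. If some surviving feature is non-zero at $\x$, then \eqref{eq:limit} is simply $|P(\kappa^\infty)|/Q(\kappa^\infty)$. The other case matters for localized features, such as splines or ReLU features, where it can hold on an open set of $\x$.

In the setting of \cite[Theorem 5.3]{DMDG21} we have $A=\{1,2\}$ and $\kappa_1^\infty=\kappa_2^\infty$. Our condition becomes $\phi_1(\x)\phi_1(\x')+\phi_2(\x)\phi_2(\x')\neq0$. So we recover that theorem together with its converse.

\paragraph{The lower bound can fail at any iterated logarithmic rate.}
Let $d=2$, $k\ge2$ and $\alpha=0$, with positive initial weights. Let $\x=(x_0,\dots,x_k)$ be standard Gaussian, and put $y=\phi_0=x_0$ and $\phi_j=x_1+\dots+x_j$ for $1\le j\le k$. Then $A=\{0\}$, and the recursion gives $\xi_j=x_j$, $A_j=\{j\}$ and $C_j=1$. Hence $\kappa_j\sim1/(L_0\cdots L_{j-1})$. For the coordinate vectors $\x=e_{k-1}$ and $\x'=e_k$,
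\[
S(t)=\frac{\kappa_k}{\kappa_{k-1}+\kappa_k}\sim\frac1{L_{k-1}(t)} .
\]
With four features, $S$ therefore tends to zero like $1/\log\log t$.

\begin{remark}
The limit $\eta\to0$ is not essential for Theorem \ref{thm:limit}. Let $h$ be the polynomial $((1+s)^d-1)/(ds)$. For $\eta>0$, formula \eqref{eq:S} gives $\srel$ exactly if each $\kappa_i$ is multiplied by
\[
h\big(\eta d\,(y-f(\x,\w))\beta_i(\x)w_i^{d-2}\big).
\]
These factors converge as $t\to\infty$, and their limits are positive for small $\eta$. So \eqref{eq:limit} holds with the $C_i$ multiplied by these limits.
\end{remark}

\section{Analytic Tracking of the Direction of $\srel$ at Late Times}\label{sec:dir}

In this section we assume $A\ne\emptyset$, which means that not all weights tend to zero. This holds as soon as $\ip{\phi_i}{b}>0$ for one $i$, whereas \cite[Theorems 5.2 and 5.3]{DMDG21} assume that inequality for every $i$.

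Call the trajectory \emph{radial} if $u(t)$ is a multiple of $u(0)$ for all $t$. Then $S$ is constant for every pair. Theorem \ref{thm:all} gives an algebraic test for this exceptional situation.

The operator $M=\sum_{i\in A}\kappa_i^\infty\,\phi_i\otimes\phi_i$ is positive definite on $V_0$. For $c\in\R^m$ supported outside $A$, define $Tc\in\R^m$ by
\[
(Tc)_i=p\,(u_i^\infty)^{2p-1}\Big\langle\phi_i,\,M^{-1}\Pi_0\sum_jc_j\phi_j\Big\rangle .
\]
This vector is supported on $A$. It describes how the surviving weights take over the work of the fading ones. The slowest fading $u_i$ behave like $c_it^{-\gamma}$, where we set
\begin{equation}\label{eq:gamma}
\begin{array}{lll}
\gamma=1, & c_i=C_i\text{ on }A_1, & \text{if }d=2,\ Z\ne\emptyset,\\[2pt]
\gamma=1/p,\quad & c\text{ as in \eqref{eq:c} on }Z, & \text{if }d\ge3,\ Z\ne\emptyset,\\[2pt]
\gamma=\tau, & c_i=(\tau/g_i)^\tau\text{ on }N,\quad & \text{if }d\ge3,\ Z=\emptyset,\ N\ne\emptyset,
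\end{array}
\end{equation}
and $c_i=0$ at all other indices.

\begin{theorem}[{\bf The sign and size of $\dot S$}]\label{thm:dir}
Suppose that $A\neq\emptyset$ and that the trajectory is not radial. There are a positive function $\rho$ and a vector $v\notin\R\kappa^\infty$, both independent of the pair, such that for every pair with $P(\kappa^\infty)\ne0$,
\begin{equation}\label{eq:dir}
\frac{\dot S(t)}{S(t)}=\rho(t)\big(\Lambda+o(1)\big),\qquad
\Lambda=\Lambda(\x,\x')=\frac{P(v)}{P(\kappa^\infty)}-\frac{Q(v)}{Q(\kappa^\infty)} .
\end{equation}
They can be chosen as follows.
\begin{enumerate}[(i)]
\item If $d=2$ and $Z\ne\emptyset$, then $\rho=t^{-2}$ and $v=Tc-c$.
\item Let $d\ge3$ and $A\ne[m]$. If $Tc\notin\R\kappa^\infty$, then $\rho=\gamma t^{-\gamma-1}$ and $v=Tc$. Otherwise $\rho=t^{-p\gamma-1}$ and $v$ is the vector $v'$ in \eqref{eq:vprime}, whose entries outside $A$ are $-p\gamma c_i^p$.
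\item In the remaining cases, $\rho=t^je^{-\mu t}$ for some $\mu>0$ and some integer $j\ge0$.
\end{enumerate}
Thus $S$ is eventually strictly increasing if $\Lambda>0$, and eventually strictly decreasing if $\Lambda<0$. The undecided pairs lie in the zero set of a non-zero polynomial in the feature values $(\phi(\x),\phi(\x'))$.
\end{theorem}

The proof is in Appendix \ref{app:thmdir}. The vector $v$ is computed without solving the flow, except in (iii) and in the second alternative of (ii) with $Z=\emptyset$. In those cases it is a coefficient in an expansion of the trajectory. No genericity assumption is made on the features, the labels or the initial weights.

\begin{corollary}[{\bf A necessary and sufficient condition at almost every pair}]\label{cor:ae}
Suppose in addition that the $\phi_i$ are real analytic on a connected open set $\cX\subseteq\R^n$, and that their squares are linearly independent there. For almost every pair in $\cX\times\cX$, the function $S$ is eventually non-decreasing if and only if $\Lambda>0$. Each sign of $\Lambda$ occurs on a non-empty open set of pairs.
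\end{corollary}

\begin{proof}
The set of $\x$ with $Q(\kappa^\infty)>0$ is open and non-empty. On it,
\[
\Lambda(\x,\x)=0,\qquad \nabla_{\x'}\Lambda(\x,\x')\big|_{\x'=\x}=\tfrac12\nabla_\x\frac{Q(v)}{Q(\kappa^\infty)} .
\]
If this gradient vanished on a ball, then $Q(v-\lambda\kappa^\infty)$ would vanish there for a constant $\lambda$, and hence on $\cX$. That would force $v=\lambda\kappa^\infty$. So $\Lambda$ takes both signs. The analytic function $P(\kappa^\infty)\big(P(v)Q(\kappa^\infty)-P(\kappa^\infty)Q(v)\big)$ is then not identically zero on $\cX\times\cX$, and its zero set is null.
\end{proof}

\paragraph{The three-feature example of \cite{DMDG21}.}
There $d=2$, the features $\phi_i=x_i$ are orthonormal, $u^\infty=(1,4,9)$ and $u(0)=(\frac12,2,4)$. The logistic solution gives $\dot\kappa=e^{-t}((1,0,0)+o(1))$, so we may take $v=(1,0,0)$. Two pairs with $\x'=(1.01,0.999,1.2)$ are plotted there to illustrate late time increase. For them,
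\[
\x=(1,-1,1):\ \ \Lambda=\frac{1.01}{7.814}-\frac1{14}>0,\qquad
\x=(1,-11,1):\ \ \Lambda=-\frac{1.01}{32.146}-\frac1{494}<0 .
\]
So the first curve eventually increases, but the second eventually decreases strictly.

\subsection{The Two Phases in Sparse Regression}

Although both signs occur, increase is the rule when training discards most of the features.

\begin{corollary}\label{cor:sparse}
Let $d\ge2$, $\alpha=0$ and $\beta_i(\x)=x_i$, with standard Gaussian data in $\R^m$ and positive initial weights. Let $y=\ip{u^*}{\x}$, where $u^*\ge0$ has exactly $k$ non-zero entries and $1\le k\le m-3$. Draw $\x$ and $\x'$ independently from the data distribution, and put $\epsilon=\frac1\pi\sqrt{k/(m-k-2)}$.
\begin{enumerate}[(a)]
\item With probability at least $1-\epsilon$, the limit of $t^2\dot S(t)$ is positive, so $S$ is eventually strictly increasing.
\item If the initial weights are equal, then $S(\infty)>S(0)$ with probability at least $1-2\epsilon$.
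\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:sparse}. By continuity, each pair in (b) satisfies both parts of the two-phase hypothesis, with time intervals that depend on the pair.

\section{When $\srel$ Is Non-Decreasing for All Pairs at Once}\label{sec:all}

The question of \cite{DMDG21} can also be read as asking for monotonicity at all pairs simultaneously. In that form it has a short answer for any smooth predictor and any training algorithm. Put $J_t(\x)=\nabla_\w f(\x,\w_t)$, so that
\[
S(t,\x',\x)=\frac{|\ip{J_t(\x)}{J_t(\x')}|}{\norm{J_t(\x)}^2}.
\]

\begin{theorem}[{\bf Rigidity}]\label{thm:all}
Let $\cX\subseteq\R^n$ be open and connected. Suppose that each $J_t$ is $C^1$ and nowhere zero on $\cX$.
\begin{enumerate}[(a)]
\item For two times $s$ and $t$, we have $S(s)\le S(t)$ at all pairs in $\cX\times\cX$ if and only if both of the following hold. The ratio $\norm{J_t(\x)}/\norm{J_s(\x)}$ is independent of $\x$. For every pair, the angle between the lines $\R J_t(\x)$ and $\R J_t(\x')$ is at most the corresponding angle at time $s$.
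\item For the flow \eqref{eq:model}, suppose that the $\phi_i^2$ are linearly independent on $\cX$. Then $S(s)\le S(t)$ at all pairs implies $S(s)=S(t)$ at all pairs. Moreover, the following are equivalent.
\begin{enumerate}[(1)]
\item There is $t_*$ such that $S$ is non-decreasing on $[t_*,\infty)$ at all pairs.
\item The trajectory is radial.
\item Either $q(0)=0$, or both of the following numbers are independent of $i$:
\[
a_i=u_i(0)^{p-1}\ip{\phi_i}{b},\qquad a_i'=u_i(0)^{p-1}\sum_j\ip{\phi_i}{\phi_j}u_j(0).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The function $\x'\mapsto S(t,\x',\x)$ equals $1$ at $\x$, and its gradient there is $\nabla\log\norm{J_t(\x)}$. If $S(t)-S(s)\ge0$ at all pairs, this difference has a minimum at $\x'=\x$. So $\log(\norm{J_t}/\norm{J_s})$ has zero gradient and is constant. Now $S(t,\x',\x)$ is the cosine of the stated angle times $\norm{J_t(\x')}/\norm{J_t(\x)}$. Given the first condition, the inequality is therefore equivalent to the second.

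(b) Here $\norm{J_t(\x)}^2=d^2Q(\kappa(t))$. By linear independence, the first condition in (a) makes $\kappa(t)$ a multiple of $\kappa(s)$, and then $S(s)=S(t)$. So (1) makes $u/\norm u$ eventually constant. Since $u$ is analytic in $t$, this gives (2). Clearly (2) implies (1).

Finally, $u=\lambda(t)u(0)$ solves \eqref{eq:flow} exactly when $\dot\lambda=\lambda^p(a_i-\lambda a_i')$ for all $i$. The solution is constant exactly when $q(0)=0$. If $\lambda$ takes two values, then $a_i$ and $a_i'$ must be independent of $i$. Conversely, if they are, the scalar equation produces the solution, by uniqueness.
\end{proof}

So under the assumptions of (b), the early time part of the two-phase hypothesis never holds at all pairs. Corollary \ref{cor:sparse} shows that it can still hold at most pairs.

\section{Conclusion}

For weight homogeneous, feature linear predictors of every degree, we found the limit of local elasticity and the exact condition for its late time lower bound. When some weight survives, we also found the condition for its eventual increase, away from a hypersurface of pairs.

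Theorem \ref{thm:dir} does not decide the pairs on that hypersurface. They include those where all surviving features vanish at $\x$, and deciding them would need further terms of the expansions. It would also be of interest to extend Theorem \ref{thm:dir} to stochastic gradient descent, and to the Kullback--Leibler version of $\srel$ introduced in \cite{DMDG21}.

\appendix

\section{Proofs of Section \ref{sec:limit}}\label{app:limit}

\subsection{Proof of Lemma \ref{lem:const}}\label{app:const}

Call a finite family of vectors \emph{positively independent} if no non-trivial non-negative combination of them vanishes. The next lemma collects two standard facts. For $d=2$ the second is Birch's theorem \cite{Bir63}.

\begin{lemma}\label{lem:face}
Let $\xi$ be a non-negative combination of vectors $\chi_i$, $i\in I\subseteq[m]$. Let $B$ be the union of the supports of all such representations, and let $V=\spn\{\chi_i:i\in B\}$.
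\begin{enumerate}[(a)]
\item The components orthogonal to $V$ of the $\chi_i$, $i\in I\setminus B$, are positively independent.
\item For any numbers $s_i$ in the domains of the $U_i$, there is exactly one $\zeta\in V$ with $\sum_{i\in B}U_i(s_i+\ip{\chi_i}{\zeta})\chi_i=\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging representations gives $\xi=\sum_{i\in B}\lambda_i\chi_i$ with all $\lambda_i>0$.

(a) Suppose $\sum_{i\notin B}a_i\chi_i-\sum_{i\in B}a_i\chi_i=0$, with $a_i\ge0$ outside $B$. Adding a small positive multiple of this relation to our representation gives another non-negative one. By the definition of $B$, we get $a_i=0$ outside $B$.

(b) Let $W_i$ be a primitive of $U_i-\lambda_i$. It is strictly convex. It tends to $+\infty$ as $s\to-\infty$, because $U_i\to0$ there. It also tends to $+\infty$ at the right end of its domain; for $d\ge3$ this uses $\tau>1$. Hence $\sum_{i\in B}W_i(s_i+\ip{\chi_i}{\zeta})$ is strictly convex on a non-empty open convex subset of $V$, and has compact sublevel sets. It has exactly one critical point, and its critical point equation is the stated one.
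\end{proof}

Part (a) of Lemma \ref{lem:const} is Lemma \ref{lem:face}(b) with $\chi_i=\phi_i$, $\xi=\hat b$ and $s_i=0$. Lemma \ref{lem:face}(a) shows that the $\psi_i$, $i\in Z$, are positively independent.

For part (b), consider on $[0,\infty)^Z$ the function
\[
\frac12\Big\|\sum_ic_i\psi_i\Big\|^2-\sum_i\frac{c_i^{2-p}}{p(2-p)} .
\]
It is strictly convex since $1<p<2$, and coercive by positive independence. Its derivative in $c_i$ tends to $-\infty$ as $c_i\downarrow0$. So it has exactly one critical point in the open orthant, and this is \eqref{eq:c}.

For part (c), suppose inductively that the $\psi_i^k$, $i\in Z_{k-1}$, are positively independent. Their convex hull is then strictly separated from $0$, so $\xi_k$ exists and is non-zero. By the Karush--Kuhn--Tucker conditions, $\xi_k$ is a non-negative combination of the $\psi_i^k$ with $i\in E_k$. Thus $A_k\neq\emptyset$, $\xi_k\in V_k$ and $|Z_k|<|Z_{k-1}|$. Lemma \ref{lem:face}(a) with $I=E_k$ continues the induction. Lemma \ref{lem:face}(b) with $s_i=\ip{\phi_i}{z_0+\dots+z_{k-1}}$ gives $z_k$. \qed

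\subsection{Proof of Theorem \ref{thm:limit}}\label{app:thmlimit}

Put $z(t)=\int_0^tq(s)\,ds$. Separating variables in \eqref{eq:flow} gives $u_i=U_i(\ip{\phi_i}{z})$, and therefore
\[
\dot z=F(z),\qquad F(z)=b-\sum_iU_i(\ip{\phi_i}{z})\phi_i .
\]
Below, ``integrable'' means absolutely integrable on some interval $[t_0,\infty)$.

\begin{lemma}\label{lem:compare}
Let $\tilde z$ be a $C^1$ curve in the domain of $F$, defined for large $t$, such that $e=\dot{\tilde z}-F(\tilde z)$ is integrable. Put $\tilde s_i=\ip{\phi_i}{\tilde z}$. Let $I\subseteq[m]$, and let $\omega>0$ be continuous and not integrable. Suppose that for each $R>0$:
\begin{enumerate}[(1)]
\item $\liminf_{t\to\infty}U_i(\tilde s_i-R)^p/\omega>0$ for $i\in I$;
\item $U_i(\tilde s_i+R)$ is defined for large $t$ and is integrable for $i\notin I$.
\end{enumerate}
Then $z-\tilde z$ converges to a vector orthogonal to all $\phi_i$ with $i\in I$.
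\end{lemma}

\begin{proof}
Put $\delta=z-\tilde z$ and $\tilde u_i=U_i(\tilde s_i)$. Then $\dot\delta=-\sum_i(u_i-\tilde u_i)\phi_i-e$, and so
\[
\tfrac12\tfrac{d}{dt}\norm\delta^2=-\Delta-\ip{\delta}{e},\qquad \Delta=\sum_i(u_i-\tilde u_i)\ip{\phi_i}{\delta}.
\]
Every term of $\Delta$ is non-negative, because $U_i$ increases. Hence $\frac d{dt}\sqrt{1+\norm\delta^2}\le\norm e$, and $\delta$ is bounded. The displayed identity then shows that $\Delta$ is integrable and that $\norm\delta$ converges.

Choose $R$ larger than all $|\ip{\phi_i}{\delta}|$. Let $\Pi$ be the orthogonal projection on $\spn\{\phi_i:i\in I\}$. By (2), $\delta-\Pi\delta$ has an integrable derivative and so converges. Therefore $\norm{\Pi\delta}$ converges too.

Since $U_i'=U_i^p$ increases, the mean value theorem and (1) give a constant $a>0$ with
\[
\Delta\ge\sum_{i\in I}U_i(\tilde s_i-R)^p\ip{\phi_i}{\delta}^2\ge a\,\omega\,\norm{\Pi\delta}^2
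\]
for large $t$. As $\Delta$ is integrable and $\omega$ is not, the limit of $\norm{\Pi\delta}$ is zero.
\end{proof}

\paragraph{The case $d\ge3$.}
Put $\sigma=1/p\in(\frac12,1)$, so that $\sigma/(1-\sigma)=\tau$. With $c$ from \eqref{eq:c}, let
\[
\xi=\frac1{1-\sigma}\sum_{j\in Z}c_j\psi_j .
\]
Then $\ip{\phi_i}{\xi}=\tau c_i^{1-p}$ for $i\in Z$. The operator $\sum_{i\in Z}c_i^p\,\psi_i\otimes\psi_i$ is positive definite on $\spn\{\psi_i:i\in Z\}$. So there is a unique $\zeta$ in that span for which
\begin{equation}\label{eq:cprime}
c_i':=c_i^p\big(\ip{\phi_i}{z_0+\zeta}-\ell_i\big)\quad(i\in Z)\qquad\text{satisfy}\qquad\sum_{i\in Z}c_i'\psi_i=0 .
\end{equation}
Define
\[
\tilde z=rt-\xi t^{1-\sigma}+z_0+\zeta-M^{-1}\Pi_0\sum_{i\in Z}\big(c_it^{-\sigma}+c_i't^{-1}\big)\phi_i ,
\]
where $M=\sum_{i\in A}\kappa_i^\infty\phi_i\otimes\phi_i$ acts on $V_0$. The last term is zero if $V_0=\{0\}$. We now compute $\tilde u_i=U_i(\tilde s_i)$ for each type of index.

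The vectors $r$, $\xi$ and $\zeta$ are orthogonal to $V_0$. Taylor expansion at $z_0$ therefore gives
\[
\sum_{i\in A}\tilde u_i\phi_i=\hat b-\Pi_0\sum_{i\in Z}\big(c_it^{-\sigma}+c_i't^{-1}\big)\phi_i+O(t^{-2\sigma}).
\]
For $i\in Z$ we have $\ell_i-\tilde s_i=\tau c_i^{1-p}t^{1-\sigma}-c_i^{-p}c_i'+O(t^{-\sigma})$. By \eqref{eq:U},
\[
\tilde u_i=c_it^{-\sigma}+c_i't^{-1}+O(t^{\sigma-2}).
\]
For $i\in N$ we have $\ell_i-\tilde s_i=g_it+O(t^{1-\sigma})$, and so $\tilde u_i\sim(\tau/g_i)^\tau t^{-\tau}$.

In particular, $\tilde z$ lies in the domain of $F$ for large $t$. The functions $t^{-2\sigma}$, $t^{\sigma-2}$ and $t^{-\tau}$ are integrable. Using \eqref{eq:cprime}, we see that both $F(\tilde z)$ and $\dot{\tilde z}$ equal $r-t^{-\sigma}\sum_{i\in Z}c_i\psi_i$ up to integrable terms.

The same formulas for $\tilde s_i$ verify (1) and (2) of Lemma \ref{lem:compare}, with $I=A\cup Z$ and $\omega=1/t$. Thus $\ip{\phi_i}{z}-\tilde s_i$ converges for all $i$, and tends to zero for $i\in A\cup Z$. We conclude that
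\begin{equation}\label{eq:deep}
\begin{aligned}
u_i&\to u_i^\infty &&(i\in A),\\
u_i&=c_it^{-\sigma}+c_i't^{-1}+o(t^{-1}) &&(i\in Z),\\
u_i&\sim(\tau/g_i)^\tau t^{-\tau} &&(i\in N).
\end{aligned}
\end{equation}
Since $p\sigma=1$ and $p\tau=\tau+1$, this proves the table for $d\ge3$.

We record one more consequence. If $Z=\emptyset$, then $\tilde z=rt+z_0$, so $z-rt$ converges. By \eqref{eq:U} there are then constants $c_i'$ with
\begin{equation}\label{eq:deepN}
u_i=c_it^{-\tau}+c_i't^{-\tau-1}+o(t^{-\tau-1}),\qquad c_i=(\tau/g_i)^\tau\qquad(i\in N).
\end{equation}

\paragraph{The case $d=2$.}
Put $A_0=A$, $\xi_0=\hat b$ and $I=A_0\cup\dots\cup A_K$. The spaces $V_j$ are mutually orthogonal. Let $\Pi_j$ be the projection on $V_j$, and let $V$ be their sum. Put $\omega_k=\dot L_k=1/(L_0\cdots L_{k-1})$, with $\omega_0=1$. For every $i$,
\[
\Theta_i=\exp\Big\langle\phi_i,\;rt-\sum_{k=1}^K\xi_kL_k\Big\rangle .
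\]

If $i\in A_k$, then $g_i=0$ and $\phi_i\in V_0+\dots+V_k$. Also $i\in E_j$ for $1\le j\le k$. So $\ip{\phi_i}{\xi_j}$ equals $1$ for $1\le j\le k$ and $0$ for $j>k$. Hence $\Theta_i=\omega_k$.

If $i\notin I$, then $\Theta_i$ is integrable. For $i\in N$ it decays exponentially. Otherwise $i\in Z_{k-1}\setminus E_k$ for some $k\ge1$. Then $\ip{\phi_i}{\xi_j}=1$ for $1\le j<k$, and $\ip{\phi_i}{\xi_k}>1$. So $\Theta_i=O(\dot L_{k-1}L_{k-1}^{-a})$ for some $a>1$.

For $\zeta\in V$ and $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{K-1})$, consider the equations
\begin{equation}\label{eq:ift}
\sum_{k=j}^K\varepsilon_j\cdots\varepsilon_{k-1}\sum_{i\in A_k}u_i(0)e^{\ip{\phi_i}{\zeta}}\,\Pi_j\phi_i=\xi_j\qquad(0\le j\le K),
\end{equation}
where the product is $1$ for $k=j$. At $\varepsilon=0$, Lemma \ref{lem:const} shows that $\zeta=z_0+\dots+z_K$ is a solution. There the $j$th equation involves only $\Pi_0\zeta,\dots,\Pi_j\zeta$. So the Jacobian in $\zeta$ is block triangular. Its diagonal blocks $\sum_{i\in A_j}C_i\,\Pi_j\phi_i\otimes\Pi_j\phi_i$ are positive definite on $V_j$. The implicit function theorem gives a smooth solution $\zeta(\varepsilon)$ near $0$.

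Put $\varepsilon_j(t)=1/L_j(t)$ and
\[
\tilde z=rt-\sum_{k=1}^K\xi_kL_k+\zeta(\varepsilon(t)).
\]
Multiply \eqref{eq:ift} by $\omega_j$ and sum over $j$. Since $\omega_j\varepsilon_j\cdots\varepsilon_{k-1}=\omega_k$, we get $\sum_{i\in I}\tilde u_i\phi_i=\hat b+\sum_{j\ge1}\omega_j\xi_j$. Consequently
\[
\dot{\tilde z}-F(\tilde z)=\frac d{dt}\zeta(\varepsilon(t))+\sum_{i\notin I}\tilde u_i\phi_i .
\]
The first term is integrable because each $\varepsilon_j$ decreases to zero. The second is integrable because $\tilde u_i=O(\Theta_i)$. Lemma \ref{lem:compare} applies with this $I$ and $\omega=\omega_K$. Hence $u_i/\Theta_i$ has a positive limit for every $i$. For $i\in I$ the limit is $u_i(0)e^{\ip{\phi_i}{\zeta(0)}}=C_i$. As $\kappa=u$, this proves the table for $d=2$.

\paragraph{The limit of $S$.}
The functions $\Theta_i$ are comparable by their explicit form. Only indices with $\phi_i(\x)\ne0$ contribute to \eqref{eq:S}. Dividing its numerator and denominator by the common $\Theta_i$ of the indices in $D(\x)$ gives \eqref{eq:limit}.

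If $S(\infty)>0$, then $\frac12S(\infty)(1-e^{-t})$ is a strictly increasing positive lower bound for large $t$. Conversely, a positive non-decreasing lower bound forces $S(\infty)>0$. \qed

\section{Proofs of Section \ref{sec:dir}}\label{app:dir}

\subsection{Proof of Theorem \ref{thm:dir}}\label{app:thmdir}

If $P(\kappa^\infty)\neq0$, then $Q(\kappa^\infty)>0$. For large $t$ we thus have
\begin{equation}\label{eq:Phi}
\frac{\dot S}{S}=\Phi_t(\dot\kappa),\qquad \Phi_t(v)=\frac{P(v)}{P(\kappa(t))}-\frac{Q(v)}{Q(\kappa(t))} .
\end{equation}
The linear forms $\Phi_t$ converge as $t\to\infty$, and $\Phi_t(\kappa(t))=0$. We must find the first term of $\dot\kappa$ that is not parallel to $\kappa$. Asymptotic expansions cannot in general be differentiated, so we return to the differential equation.

\paragraph{An equation for the residual.}
Put $q_0=\Pi_0q$. Then $q=q_0+r-\sum_{j\notin A}u_j\psi_j$. Define
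\[
n_i=u_i^p\Big(g_i+\sum_{j\notin A}\ip{\psi_i}{\psi_j}u_j\Big),
\]
which is zero for $i\in A$. Equation \eqref{eq:flow} becomes $\dot u_i=u_i^p\ip{\phi_i}{q_0}-n_i$. It follows that
\begin{align}
\dot\kappa_i&=p\,u_i^{p-1}\big(u_i^p\ip{\phi_i}{q_0}-n_i\big),\label{eq:kdot}\\
\dot q_0&=-M(t)q_0+\Pi_0\sum_in_i\phi_i,\qquad M(t)=\sum_i\kappa_i\,\Pi_0\phi_i\otimes\Pi_0\phi_i .\label{eq:q0}
\end{align}
The symmetric operators $M(t)$ converge to $M$. So they are bounded below on $V_0$ by some $\lambda>0$ for $t\ge t_0$. Any solution of $\dot\chi=-M(t)\chi+h$ in $V_0$ then satisfies
\[
\norm{\chi(t)}\le e^{-\lambda(t-t_0)}\norm{\chi(t_0)}+\int_{t_0}^te^{-\lambda(t-s)}\norm{h(s)}\,ds .
\]
In particular, for any $a>0$,
\begin{equation}\label{eq:stable}
\dot\chi=-M(t)\chi+o(t^{-a})\quad\Longrightarrow\quad\chi=o(t^{-a}).
\end{equation}

\paragraph{The forcing terms in cases (i) and (ii).}
In case (i), Theorem \ref{thm:limit} gives $tu_i\to c_i$ for all $i\notin A$. Indeed, $\Theta_i=1/t$ on $A_1$. For the other indices outside $A$ we have $t\Theta_i\to0$, because either $g_i>0$, or $i\in Z$ and $\ip{\phi_i}{\xi_1}>1$, or $i\in Z_1$ and $\ip{\phi_i}{\xi_2}\ge1$.

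For $i\in Z$ we get $t^2n_i\to c_i\ip{\psi_i}{\xi_1}=c_i$. For $i\in N$, the term $n_i$ is exponentially small. Thus, with $\gamma=1$,
\begin{equation}\label{eq:n1}
n_i=\gamma c_it^{-\gamma-1}+o(t^{-\gamma-1}).
\end{equation}

In case (ii), take $c'$ from \eqref{eq:cprime} if $Z\ne\emptyset$, and from \eqref{eq:deepN} if $Z=\emptyset$. Extend it by zero. We claim that
\begin{equation}\label{eq:n2}
n_i=\gamma c_it^{-\gamma-1}+p\gamma c_i't^{-p\gamma-1}+o(t^{-p\gamma-1}),
\end{equation}
which also implies \eqref{eq:n1}.

Suppose first that $Z\neq\emptyset$, so that $\gamma=\sigma$ and $p\gamma=1$. For $i\in N$ we have $n_i=O(t^{-\tau-1})=o(t^{-2})$. For $i\in Z$, equations \eqref{eq:deep}, \eqref{eq:c} and \eqref{eq:cprime} give
\[
n_i=\Big(c_i^pt^{-1}+pc_i^{p-1}c_i't^{\sigma-2}+o(t^{\sigma-2})\Big)\Big(\sigma c_i^{1-p}t^{-\sigma}+o(t^{-1})\Big),
\]
and this is \eqref{eq:n2}.

Suppose next that $Z=\emptyset$, so that $\gamma=\tau$ and $p\gamma=\tau+1$. For $i\in N$, equation \eqref{eq:deepN} gives
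\[
n_i=\Big(c_i^pt^{-\tau-1}+pc_i^{p-1}c_i't^{-\tau-2}+o(t^{-\tau-2})\Big)\big(g_i+O(t^{-\tau})\big).
\]
Since $g_ic_i^{p-1}=\tau$ and $\tau>1$, this is again \eqref{eq:n2}.

\paragraph{The first term of $\dot\kappa$.}
Let $\nu_1=\gamma M^{-1}\Pi_0\sum_ic_i\phi_i$. By \eqref{eq:q0} and \eqref{eq:n1}, we can apply \eqref{eq:stable} to $q_0-\nu_1t^{-\gamma-1}$. This gives $q_0=(\nu_1+o(1))t^{-\gamma-1}$. Outside $A$ we have $u_i=(c_i+o(1))t^{-\gamma}$. So \eqref{eq:kdot} yields
\begin{equation}\label{eq:first}
\dot\kappa_i=\begin{cases}
\big(\gamma(Tc)_i+o(1)\big)\,t^{-\gamma-1},& i\in A,\\[2pt]
\big(-p\gamma c_i^p+o(1)\big)\,t^{-p\gamma-1},& i\notin A.
\end{cases}
\end{equation}

In case (i) we have $p=\gamma=1$, and so $\dot\kappa=t^{-2}(Tc-c+o(1))$. The vector $Tc-c$ has a non-zero entry outside $A$, and hence is not in $\R\kappa^\infty$. With \eqref{eq:Phi}, this proves (i).

In case (ii) we have $p>1$, and so $\dot\kappa=\gamma t^{-\gamma-1}(Tc+o(1))$. This proves (ii) when $Tc\notin\R\kappa^\infty$.

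\paragraph{The second term in case (ii).}
Integrating \eqref{eq:first} shows that $\kappa(t)-\kappa^\infty=O(t^{-\gamma})$. The same bound then holds for $M(t)-M$, and for $u_i-u_i^\infty$ with $i\in A$. Since $p<2$,
\begin{equation}\label{eq:gap}
t^{-\gamma}\cdot t^{-\gamma-1}=o(t^{-p\gamma-1}).
\end{equation}
The derivative of $\nu_1t^{-\gamma-1}$ is $o(t^{-p\gamma-1})$ if $Z\ne\emptyset$. It equals $-(\gamma+1)\nu_1t^{-p\gamma-1}$ if $Z=\emptyset$. Accordingly, put
\[
\nu_2=M^{-1}\Big(p\gamma\,\Pi_0\sum_ic_i'\phi_i+\mathbf 1_{\{Z=\emptyset\}}(\gamma+1)\nu_1\Big).
\]
Let $\chi=q_0-\nu_1t^{-\gamma-1}-\nu_2t^{-p\gamma-1}$. By \eqref{eq:q0}, \eqref{eq:n2} and \eqref{eq:gap}, we have $\dot\chi=-M(t)\chi+o(t^{-p\gamma-1})$. Hence $\chi=o(t^{-p\gamma-1})$.

Use this and \eqref{eq:gap} in \eqref{eq:kdot} for $i\in A$, and use \eqref{eq:first} for $i\notin A$. We obtain
\[
\dot\kappa=\gamma t^{-\gamma-1}\,Tc+t^{-p\gamma-1}\big(v'+o(1)\big),
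\]
where
\begin{equation}\label{eq:vprime}
v_i'=\begin{cases}p\,(u_i^\infty)^{2p-1}\ip{\phi_i}{\nu_2},& i\in A,\\ -p\gamma c_i^p,& i\notin A.\end{cases}
\end{equation}
If $Tc=a\kappa^\infty$, then $\Phi_t(Tc)=a\,\Phi_t(\kappa^\infty-\kappa(t))=O(t^{-\gamma})$. By \eqref{eq:gap}, the first term of $\dot\kappa$ then contributes only $o(t^{-p\gamma-1})$ to \eqref{eq:Phi}. The vector $v'$ has a non-zero entry outside $A$, so $v'\notin\R\kappa^\infty$. This completes (ii).

\paragraph{Case (iii).}
We use the Poincar\'e--Dulac theorem \cite[Chapter 5]{Arn88} in the following form. Suppose that a holomorphic vector field vanishes at $0$, and that its linearization has eigenvalues $-\lambda_1,\dots,-\lambda_n<0$. Then a local biholomorphic change of coordinates makes the field polynomial, with linear part in Jordan form. In these coordinates $Y$, each nonlinear monomial $Y^a$ in the $k$th component satisfies $\sum_ja_j\lambda_j=\lambda_k$. The following consequence is classical.

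\begin{lemma}\label{lem:dulac}
Let $X(t)\to0$ be a trajectory of a real analytic vector field that vanishes at $0$ and has only negative real eigenvalues there. Let $G$ be a vector valued real analytic function with $G(0)=0$. Then either $G(X(t))=0$ for all large $t$, or
\[
G(X(t))=t^je^{-\mu t}(v+o(1))
\]
for some $v\neq0$, some $\mu>0$ and some integer $j\ge0$.
\end{lemma}

\begin{proof}
In the normal form, the nonlinear terms of the $k$th component involve only variables with $\lambda_j<\lambda_k$. By induction on $\lambda_k$, each $Y_k(t)$ is a polynomial in $t$ times $e^{-\lambda_kt}$.

Substitute these into the Taylor series of $G$ in the coordinates $Y$, which converges absolutely for large $t$. Group the monomials by $\mu=\sum_ja_j\lambda_j$. Only finitely many monomials have $\mu$ below any given bound. So $G(X(t))=\sum_\mu G_\mu(t)e^{-\mu t}$, with polynomials $G_\mu$.

If all $G_\mu$ vanish, the first alternative holds. Otherwise take the least $\mu$ with $G_\mu\ne0$. Truncate the Taylor series at a degree $l$ with $l\min_j\lambda_j>\mu$. The remainder is $O(\norm{Y}^{l+1})=o(e^{-\mu t})$, and so $G(X(t))=(G_\mu(t)+o(1))e^{-\mu t}$. The leading term of $G_\mu$ gives $j$ and $v$. The vector $v$ is real because $G(X(t))$ is real.
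\end{proof}

In case (iii) we have $Z=\emptyset$, and either $d=2$ or $N=\emptyset$. Consider the state
\[
X=\big(\Pi_0z-z_0,\ (u_i)_{i\in N}\big)\in V_0\times\R^N .
\]
For $i\in A$ we have $u_i=U_i(\ip{\phi_i}{\Pi_0z})$. So $X(t)\to0$ by Theorem \ref{thm:limit}, and $q$, $\kappa$ and $\dot\kappa$ are analytic functions of $X$ near $0$. The state obeys the closed system
\[
\frac d{dt}\Pi_0z=\Pi_0q,\qquad \dot u_i=u_i\ip{\phi_i}{q}\quad(i\in N).
\]
At $X=0$ we have $q=r$, so this point is an equilibrium. The Jacobian there is block triangular, with diagonal blocks $-M$ and $-\operatorname{diag}(g_i)_{i\in N}$. Since $\kappa^\infty\ne0$, Lemma \ref{lem:dulac} applies to
\[
G=\dot\kappa-\frac{\ip{\dot\kappa}{\kappa}}{\norm\kappa^2}\,\kappa .
\]
If $G$ vanished for large $t$, then $\kappa/\norm\kappa$ would be eventually constant. By analyticity in $t$ it would be constant, and the trajectory would be radial. So $G=t^je^{-\mu t}(v+o(1))$ with $v\neq0$. As $G\perp\kappa$, we have $v\perp\kappa^\infty$, and hence $v\notin\R\kappa^\infty$. Finally $\Phi_t(\dot\kappa)=\Phi_t(G)$, which proves (iii).

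\paragraph{The undecided pairs.}
They are zeros of $P(\kappa^\infty)\big(P(v)Q(\kappa^\infty)-P(\kappa^\infty)Q(v)\big)$. The first factor is a non-zero polynomial in the feature values, since $\kappa^\infty\ne0$. In the second, set all $\phi_i(\x)=1$. The coefficient of $\phi_i(\x')$ is then $v_i\sum_j\kappa_j^\infty-\kappa_i^\infty\sum_jv_j$. These coefficients cannot all vanish, because $v\notin\R\kappa^\infty$. \qed

\subsection{Proof of Corollary \ref{cor:sparse}}\label{app:sparse}

The features are orthonormal and $r=0$. So $A$ is the support of $u^*$, $Z$ is its complement, and $\psi_i=\phi_i$ on $Z$. In \eqref{eq:gamma} we have $p\gamma=1$ and $c_i^p=1/p$ on $Z$, for every $d\ge2$. As $\Pi_0\phi_i=0$ on $Z$, we get $Tc=0$, and also $\nu_2=0$ when $d\ge3$. Theorem \ref{thm:dir} therefore holds with $\rho=t^{-2}$ and $v=-\frac1p\mathbf 1_Z$.

Condition on $\x$, and write $\x_A$ and $\x_Z$ for its parts supported on $A$ and $Z$. Put
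\[
h_\infty=\frac{(\kappa_i^\infty x_i)_{i\in[m]}}{Q(\kappa^\infty)},\qquad h_Z=\frac{\x_Z}{\norm{\x_Z}^2},\qquad h_0=\frac{\x}{\norm\x^2}.
\]
Then $S(\infty)=|\ip{h_\infty}{\x'}|$, which is almost surely positive. Since $\ip{h_\infty}{\x_A}=1$, we have $\norm{h_\infty}\ge1/\norm{\x_A}$.

For non-zero orthogonal vectors $h$ and $h'$, the ratio $\ip{h}{\x'}/\ip{h'}{\x'}$ is Cauchy with scale $\norm h/\norm{h'}$. Hence
\begin{equation}\label{eq:cauchy}
\Pr\Big[\frac{\ip{h}{\x'}}{\ip{h'}{\x'}}\ge1\Big]=\frac1\pi\arctan\frac{\norm h}{\norm{h'}}\le\frac{\norm h}{\pi\norm{h'}} .
\end{equation}

(a) We have $t^2\dot S\to S(\infty)\Lambda$. The inequality $\Lambda\le0$ is equivalent to $\ip{h_Z}{\x'}/\ip{h_\infty}{\x'}\ge1$. By \eqref{eq:cauchy}, its conditional probability is at most $\norm{\x_A}/(\pi\norm{\x_Z})$.

(b) With equal initial weights, $S(0)=|\ip{h_0}{\x'}|$. The vector $h'=h_\infty-h_0$ is orthogonal to $\x$, and hence to $h_0$. Thus
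\[
\norm{h'}^2\ge\frac1{\norm{\x_A}^2}-\frac1{\norm\x^2}=\norm{h_0}^2\,\frac{\norm{\x_Z}^2}{\norm{\x_A}^2}.
\]
Up to a null event, $S(\infty)\le S(0)$ is equivalent to $\ip{-2h_0}{\x'}/\ip{h'}{\x'}\ge1$. By \eqref{eq:cauchy}, its conditional probability is at most $2\norm{\x_A}/(\pi\norm{\x_Z})$.

Both claims now follow from
\[
\E\,\frac{\norm{\x_A}}{\norm{\x_Z}}\le\Big(\E\norm{\x_A}^2\;\E\norm{\x_Z}^{-2}\Big)^{1/2}=\sqrt{\frac{k}{m-k-2}} .
\]
\qed

\end{document}
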